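\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}

\title{Stationarity is as hard as interpolation:\\
the sharp high-dimensional cost of an order-$(p-2)$ oracle for $p\geq4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of order-$(p-2)$ oracle queries needed to find an $\eps$-stationary point of a function on $\R^n$ with initial gap at most $\Delta$ and $L$-Lipschitz $p$th derivative, where $p\geq4$ and $n\geq3$. No bound on the lower derivatives is assumed. Let $K=L^{1/p}\Delta\eps^{-(p+1)/p}$, and let $I$ be the least number of queries that identify a polynomial of degree $p$. We prove that the worst-case complexity lies between $I-n-2$ and $I+72n^{3/p}K$. The lower bound holds for all positive $L,\Delta,\eps$ and for randomized methods with any positive success probability. For fixed $p$ and $K=o(n^{2-3/p})$, the complexity is $(1+o(1))\,n^2/(2\xi_p^2)$, where $\xi_p$ is the largest zero of the Hermite polynomial $\mathrm{He}_p$. Hence the additive $n^2$ term in Kabgani's bound for multi-rate regularization cannot be removed. The $n(n+1)$ queries of its tensor reconstruction can be reduced by the asymptotic factor $2\xi_p^2$, and no method does better. Corresponding results hold for every oracle order $q<p$. The lower bound comes from a monodromy argument, which shows that minimizing a certain strongly convex regularized polynomial to arbitrary accuracy takes as many linear measurements as the polynomial has nonconstant coefficients.
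\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^n\to\R$ be a possibly nonconvex function with $L$-Lipschitz $p$th derivative and $f(0)-\inf f\leq\Delta$. We seek a point $x$ with $\|\nabla f(x)\|\leq\eps$. The three parameters enter the problem through
\[
K:=L^{1/p}\Delta\,\eps^{-(p+1)/p}.
\]
If an oracle returns all derivatives through order $p$, then $\mathcal O_p(1+K)$ queries suffice \cite{Birgin}, and this is optimal in high dimension \cite{Carmon}.

With an oracle of order $q<p$, finite differences preserve the linear dependence on $K$ at a price that depends on $n$. Doikov and Grapiglia \cite{DG} treat $q=p-1$. Zhou, Sugiyama and Suzuki \cite{ZSS} treat function values and gradients, with additive terms of order $n^p$ and $n^{p-1}$. For $q=p-2$, the multi-rate method of Kabgani \cite{Kabgani} uses
\begin{equation}\label{eq:kabgani}
\mathcal O_p\bigl(n^2+n^{3/p}K\bigr)
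\end{equation}
queries when $L$ is known. The term $n^2$ comes from reconstructing $\nabla^pf$, which takes $n(n+1)$ queries before the first step. It dominates \eqref{eq:kabgani} when the accuracy is fixed and the dimension is large.

It is not evident that this cost is needed. A stationary point has $n$ coordinates, whereas $\nabla^pf$ has about $n^p/p!$ entries, and an adaptive method might learn only a relevant part of the tensor. We show that for $p\geq4$ it cannot save even a constant fraction of the cost of the best reconstruction.

Earlier lower bounds mostly concern the dependence on $\eps$. They include first-order bounds under higher-order smoothness \cite{Zhou,ZSS} and, for $p=2$, bounds \cite{Wu} for the gradient--Hessian tradeoff of \cite{Adil}. In the convex case, Dorn \cite{Dorn} quantifies the cost of a large Hessian for lower-order oracles. Closest in spirit are the results that solving a linear system takes on the order of $n^2$ scalar products \cite{Rabin} or $n$ matrix--vector products \cite{Nemirovsky,Braverman}, which is the order needed to read the matrix. Quadratic objectives, however, are identified by one query when $q\geq2$. We are not aware of a published lower bound matching the additive term in \eqref{eq:kabgani}.

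Our argument follows the pattern of the topological proof of the Abel--Ruffini theorem \cite{Khovanskii}. The polynomials consistent with the answers so far form an affine space, and loops in this space permute the complex critical points. Each generic linear measurement replaces this permutation group by a normal subgroup. The initial group is almost simple, so a method cannot isolate one critical point until the group is trivial. Galois groups were used in \cite{Bajaj} to exclude solutions of optimization problems by radicals. Here they bound a number of queries, with no restriction on the computation between queries.

\subsection{Contributions}

Let $p\geq4$, $n\geq3$, $0\leq q<p$ and $r:=p-q$. Let $I_{p,q}(n)$ be the least number of order-$q$ queries that identify a polynomial of degree at most $p$ on $\R^n$.

\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \textbf{An exact measurement count.}
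We consider strongly convex functions $g(u)+\|u\|^{2k}$, where $k=2\lfloor p/2\rfloor$ and $g$ is an unknown polynomial of degree at most $p$. To reach arbitrarily high accuracy with a fixed budget of adaptive linear measurements, one measurement per nonconstant coefficient of $g$ is necessary and sufficient (Theorem~\ref{thm:core}).

\item \textbf{Stationarity and interpolation.}
For all positive $L,\Delta,\eps$ and any positive success probability, the worst-case query complexity $Q_{p,q}$ satisfies
\[
I_{p,q}(n-1)-1\leq Q_{p,q}\leq I_{p,q}(n)+6(r+1)(r+2)\,n^{r(r+1)/(2p)}K
\]
(Theorem~\ref{thm:main}). The lower bound is the main result. The upper bound applies the multi-rate idea of \cite{Kabgani} with minimal stencils.

\item \textbf{The leading constant.}
For fixed $p$, $n\to\infty$ and $K=o(n^{2-3/p})$,
\[
Q_{p,p-2}=(1+o(1))\,\frac{n^2}{2\xi_p^2},
\]
where $\xi_p$ is the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_p$. Corollary~\ref{cor:constant} gives the constant for every $q$.
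\end{enumerate}

As in \cite{Kabgani}, the oracle is exact, only queries are counted, and the derivatives of order at most $p$ may be arbitrarily large. The lower bound uses this last freedom. It does not cover $p=3$, and we make no claim that the term $n^{3/p}K$ is optimal.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} gives the reconstruction and the method. Section~\ref{sec:core} proves the measurement count, and Section~\ref{sec:embed} transfers it to our function class. Section~\ref{sec:complexity} derives the complexity bounds, and Section~\ref{sec:conclusion} lists open questions. The appendices evaluate $I_{p,q}(n)$ asymptotically.

\section{Preliminaries and notation}\label{sec:prelim}

Vectors carry the Euclidean norm and multilinear forms the induced operator norm. The closed ball with center $x$ and radius $\rho$ is $B(x,\rho)$. The space of real polynomials of degree at most $d$ on $\R^n$ is $\cP_d(n)$. The \emph{$q$-jet} of $f$ at $x$ is $(f(x),\nabla f(x),\ldots,\nabla^qf(x))$. Throughout, $p\geq4$, $0\leq q<p$ and $r=p-q$.

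\begin{definition}[Function class and complexity]\label{def:model}
For $L,\Delta>0$, let $\mathcal C_{p,n}(L,\Delta)$ consist of all $f\in C^p(\R^n)$ such that $\nabla^pf$ is $L$-Lipschitz and $f(0)-\inf f\leq\Delta$. An order-$q$ query at $x$ returns the $q$-jet of $f$ at $x$. A method with budget $N$ chooses at most $N$ query points and then an output. Each choice is a Borel function of a random seed and the earlier answers, defined for all possible answers.

For $\eps>0$ and $\beta\in(0,1]$, let $Q_{p,q}=Q_{p,q}(n,L,\Delta,\eps,\beta)$ be the least budget of a method whose output satisfies $\|\nabla f(x)\|\leq\eps$ with probability at least $\beta$ for every $f\in\mathcal C_{p,n}(L,\Delta)$. The method may depend on all the parameters.
\end{definition}

\begin{definition}[Interpolation number]
Let $d\geq q$. For a finite set $Y\subset\R^n$, let $Z_d(Y)$ be the space of polynomials in $\cP_d(n)$ whose $q$-jets vanish on $Y$. We call $Y$ a \emph{stencil} for degree $d$ if $Z_d(Y)=\{0\}$. The least size of a stencil is $I_{d,q}(n)$.
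\end{definition}

Translates and dilates of stencils are stencils.

\begin{lemma}[Elementary stencil bounds]\label{lem:elementary}
For $j\geq0$ and $n\geq2$,
\[
I_{q+j,q}(n)\leq\binom{n+j}{j}\leq(j+1)n^j,
\qquad
I_{p,q}(n)\leq I_{p,q}(n-1)+\binom{n+r-1}{r-1}.
\]
\end{lemma}
\begin{proof}
Choose a set $Y$ of $\binom{n+j}{j}$ points on which no nonzero element of $\cP_j(n)$ vanishes. If $w\in Z_{q+j}(Y)$, then all $q$th partial derivatives of $w$ vanish identically. Since the $q$-jet of $w$ vanishes at a point, $w=0$. Also, $\binom{n+j}{j}=\prod_{i=1}^j(n+i)/i\leq(j+1)n^j$.

For the last inequality, place a stencil for degree $p$ in $n-1$ variables in the hyperplane $x_n=0$. Add a stencil for degree $p-1$ in $n$ variables that avoids this hyperplane. If the $q$-jets of $w\in\cP_p(n)$ vanish on the first set, then $w=x_nw'$ with $w'\in\cP_{p-1}(n)$. If they also vanish on the second, so do those of $w'$, and $w'=0$.
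\end{proof}

\section{Minimal stencils and a multi-rate method}\label{sec:upper}

\subsection{Reconstruction from a minimal stencil}

For each $d=q,\ldots,p$, fix a minimal stencil $Y_d\subset B(0,1)$ and a linear left inverse of the map that sends a polynomial in $\cP_d(n)$ to its $q$-jets on $Y_d$. Given a function $e$, a point $x$ and $h>0$, apply this left inverse to the jets of $y\mapsto e(x+hy)$, and write the result in the variable $x+hy$. Call this polynomial $\mathcal R_d(e;x,h)$. It costs $I_{d,q}(n)$ queries.

\begin{lemma}[Reconstruction error]\label{lem:rec}
There is a constant $C_*>0$, depending only on these fixed choices, with the following property. If $e\in C^d(\R^n)$ and $\nabla^de$ is $b$-Lipschitz on $B(x,h)$, then
\[
\bigl\|\nabla^i\bigl(e-\mathcal R_d(e;x,h)\bigr)(x)\bigr\|\leq C_*\,b\,h^{d+1-i},\qquad 0\leq i\leq d.
\]
\end{lemma}
\begin{proof}
The operator is linear and reproduces $\cP_d(n)$, so we may subtract from $e$ its Taylor polynomial of degree $d$ at $x$. The derivatives of $y\mapsto e(x+hy)$ of order at most $q$ are then bounded by $bh^{d+1}$ on $B(0,1)$. The reconstructed polynomial in $y$ therefore has coefficients bounded by a constant times $bh^{d+1}$. Rescaling gives the claim.
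\end{proof}

\subsection{The method and its query count}

As in \cite{Kabgani}, a derivative is refreshed less often when it costs more. The step rule either certifies stationarity or gives a fixed decrease; a similar alternative is used in \cite{ZSS}. Set
\[
\rho:=\frac12\Bigl(\frac{\eps}{4L}\Bigr)^{1/p}n^{-r(r+1)/(2p)},\qquad
m_i:=n^{\max\{i-q,0\}},\qquad
b_{p+1}:=L,\qquad b_i:=2m_i\rho\,b_{i+1}
\]
for $i=p,\ldots,1$. Then $b_1=L(2\rho)^pn^{r(r+1)/2}=\eps/4$. Choose $0<h\leq\min\{1,\rho\}$ with $2C_*h\max_ib_i\leq\min_ib_i$. Start from $x_0=0$ and $P_{-1}=0$. For $t=0,1,\ldots$, do the following.

\begin{enumerate}[label=\arabic*.]
\item Let $j$ be the largest integer in $\{0,\ldots,r\}$ such that $n^j$ divides $t$. Set $d_t:=q+j$.
\item Set $P_t:=P_{t-1}+\mathcal R_{d_t}(f-P_{t-1};x_t,h)$.
\item Let $x_{t+1}$ be the lexicographically first minimizer of $P_t(x)+\frac\eps2\|x-x_t\|$ over $B(x_t,\rho)$.
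\item If $\|x_{t+1}-x_t\|<\rho$, return $x_{t+1}$.
\end{enumerate}

\begin{proposition}[Upper bound]\label{prop:upper}
For $n\geq2$ and $f\in\mathcal C_{p,n}(L,\Delta)$, the method returns a point with $\|\nabla f(x)\|\leq\eps$ after at most $I_{p,q}(n)+6(r+1)(r+2)n^{r(r+1)/(2p)}K$ queries.
\end{proposition}
\begin{proof}
Write $e_t:=f-P_t$ and $B_t:=B(x_t,\rho)$. We show by downward induction on $i=p,\ldots,1$ that
\begin{equation}\label{eq:invariant}
\|\nabla^ie_t(x)\|\leq b_i\qquad\text{for all iterations $t$ and all $x\in B_t$.}
\end{equation}
When treating $i$, we know that $\nabla^de_t$ is $b_{d+1}$-Lipschitz on $B_t$ for all $t$ and $i\leq d\leq p$. For $d=p$ this is the assumption on $f$, and for $d<p$ it follows from the induction hypothesis.

Note that $d_t\geq i$ exactly when $m_i$ divides $t$. Let $s$ be the largest multiple of $m_i$ with $s\leq t$. The tensors $\nabla^{d_s}e_{s-1}$ and $\nabla^{d_s}e_s$ differ by a constant, so Lemma~\ref{lem:rec} gives $\|\nabla^ie_s(x_s)\|\leq C_*b_{d_s+1}h\leq b_i/2$. The updates at times $s+1,\ldots,t$ have degree less than $i$, so $\nabla^ie_s=\cdots=\nabla^ie_t$. The polygonal path $x_s,\ldots,x_t,x$ has at most $m_i$ segments. Each has length at most $\rho$ and lies in one of $B_s,\ldots,B_t$. Hence $\|\nabla^ie_t(x)\|\leq b_i/2+m_i\rho b_{i+1}=b_i$, which proves \eqref{eq:invariant}.

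In particular, $\|\nabla f-\nabla P_t\|\leq\eps/4$ on $B_t$. If the method stops, then $x_{t+1}$ is an interior minimizer, so $\|\nabla P_t(x_{t+1})\|\leq\eps/2$ and $\|\nabla f(x_{t+1})\|\leq\eps$. Otherwise $P_t(x_{t+1})\leq P_t(x_t)-\eps\rho/2$, and thus $f(x_{t+1})\leq f(x_t)-\eps\rho/4$. The index $T$ of the last iteration therefore satisfies
\[
T\leq\frac{4\Delta}{\eps\rho}=8\cdot4^{1/p}n^{r(r+1)/(2p)}K\leq12\,n^{r(r+1)/(2p)}K.
\]
Iteration $0$ costs $I_{p,q}(n)$ queries. By Lemma~\ref{lem:elementary}, the others cost at most $\sum_{j=0}^r(T/n^j)(j+1)n^j=(r+1)(r+2)T/2$ in total.
\end{proof}

\section{Linear measurements and monodromy}\label{sec:core}

Fix $\nu\geq2$ and set $k:=2\lfloor p/2\rfloor$. Thus $k$ is even, $k\leq p$ and $2k\geq p+2$. Let $E:=\cP_p(\nu)$, with the Euclidean inner product on coefficients, and let $M:=\dim E=\binom{\nu+p}{p}$. For $g\in E$, define
\[
\phi_g(u):=g(u)+\|u\|^{2k},\qquad u\in\R^\nu.
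\]
Every $\phi_g$ is coercive. The Hessian of $\|u\|^2+\|u\|^{2k}$ is at least $2+2k\|u\|^{2k-2}$ times the identity. We may therefore fix a closed ball $\cB\subset E$ of positive radius, centered at $\|u\|^2$, such that $\phi_g$ is strongly convex for all $g\in\cB$.

A \emph{linear measurement} returns $\langle\lambda,g\rangle$ for a chosen $\lambda\in E$. Methods using such measurements are defined as in Definition~\ref{def:model}. The constant term of $g$ is irrelevant, so $M-1$ measurements give the exact minimizer of $\phi_g$. We show that none of them can be spared.

\subsection{The group of the critical points}

Extend $\phi_g$ to $g\in E_\C$ and $u\in\C^\nu$ as a polynomial, reading $\|u\|^2$ as $\sum_iu_i^2$.

\begin{lemma}[Fourfold transitivity]\label{lem:transitive}
There is a nonempty Zariski open set $U\subset E_\C$ over which the complex critical points of $\phi_g$ form a finite unramified covering of degree $D\geq5$. Its monodromy group is $4$-transitive.
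\end{lemma}
\begin{proof}
We use the standard link between transitivity and irreducibility \cite{Harris}. Let $u^1,\ldots,u^j\in\C^\nu$ be distinct, with $j\leq4$. We claim that $g\mapsto(\nabla g(u^1),\ldots,\nabla g(u^j))$ is onto. Suppose that $\sum_ic^i\cdot\nabla g(u^i)=0$ for all $g$. Take $g(u)=\theta(z\cdot u)$, where $\deg\theta\leq4$ and the numbers $z\cdot u^i$ are distinct. The cubic $\theta'$ can take arbitrary values at these numbers, so $c^i\cdot z=0$ for each $i$. This holds for a dense set of $z$, and hence $c^i=0$.

It follows that
\[
X_j:=\{(g,u^1,\ldots,u^j):u^1,\ldots,u^j\text{ are distinct critical points of }\phi_g\}
\]
is an affine bundle of rank $M-j\nu$ over the connected manifold of distinct $j$-tuples. Thus $X_j$ is smooth and irreducible of dimension $M$.

Take $g=-\sum_i\alpha_iu_i^2$ with distinct $\alpha_i>0$. The origin is a nondegenerate critical point. So are the two real points on the $i$th axis with $ku_i^{2k-2}=\alpha_i$, where the Hessian is diagonal with entries $4(k-1)\alpha_i$ and $2(\alpha_i-\alpha_l)$, $l\neq i$. These $2\nu+1$ points persist under perturbation of $g$. Hence $X_1\to E_\C$ is a dominant map between irreducible varieties of equal dimension. Over some nonempty Zariski open set $U$ it is a finite unramified covering, and its degree is at least $2\nu+1\geq5$.

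The part of $X_4$ over $U$ is a nonempty Zariski open subset of an irreducible variety, so it is connected. This says that monodromy is transitive on ordered quadruples of distinct critical points.
\end{proof}

A subgroup $H$ of $G$ is \emph{subnormal} if there is a chain $H=H_s\trianglelefteq\cdots\trianglelefteq H_0=G$.

\begin{lemma}[Subnormal subgroups]\label{lem:group}
Let $G$ be a $4$-transitive permutation group of finite degree $D\geq5$. A subnormal subgroup of $G$ that fixes a point is trivial.
\end{lemma}
\begin{proof}
Let $S$ be the socle of $G$, that is, the subgroup generated by its minimal normal subgroups. By Burnside's theorem \cite[Theorem~4.1B]{DM}, the socle of a finite $2$-transitive group is either regular and elementary abelian, or nonabelian simple.

In the first case, identify the points with $S$, so that the stabilizer of $0$ acts by automorphisms. Choose $a\neq0$ and $b\notin\{0,a,-a\}$. Every element fixing $0,a,b$ fixes the fourth point $a+b$. This contradicts $4$-transitivity, because $D\geq5$.

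Thus $S$ is nonabelian simple. It is transitive, being a nontrivial normal subgroup of a $2$-transitive group. Its centralizer is normal in $G$ and meets the socle trivially, so it is trivial. Suppose that $S\leq H_i$ and $1\neq H_{i+1}\trianglelefteq H_i$. If $S\cap H_{i+1}=1$, then these two normal subgroups of $H_i$ commute, which is impossible. Simplicity now gives $S\leq H_{i+1}$. By induction, every nontrivial subnormal subgroup contains $S$ and has no fixed point.
\end{proof}

Let $A\subset E$ be a real affine subspace with complexification $A_\C$, and let $g\in A\cap U$. Denote by $G(A,g)$ the group of permutations of the critical points of $\phi_g$ induced by loops in $A_\C\cap U$ based at $g$. Such a loop survives small changes of $(A,g)$. In a local numbering of the critical points, membership of a given permutation in $G(A,g)$ is therefore an open condition. In particular, the events concerning these groups below are Borel.

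\begin{lemma}[Effect of one measurement]\label{lem:normal}
Let $A$ meet $U$, and let $\lambda$ be a real linear function that is not constant on $A$. There is a finite set $\Sigma\subset\C$ such that, for every $g\in A\cap U$ with $\lambda(g)\notin\Sigma$,
\[
G\bigl(A\cap\{\lambda=\lambda(g)\},g\bigr)\trianglelefteq G(A,g).
\]
\end{lemma}
\begin{proof}
A morphism from a complex algebraic variety to $\C$ is a locally trivial topological fibration over the complement of a finite set \cite[Corollaire~5.1]{Verdier}. Let $\Sigma$ be such a set for $\lambda:A_\C\cap U\to\C$, and let $W$ be the preimage of $\C\setminus\Sigma$. By the homotopy exact sequence, the fundamental group of the fiber through $g$ has normal image in $\pi_1(W,g)$. The map $\pi_1(W,g)\to\pi_1(A_\C\cap U,g)$ is onto, because the removed hyperplanes have real codimension two. Composing it with the surjection onto $G(A,g)$ proves the claim.
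\end{proof}

The next lemma uses the fact that $A$ is real. It is reminiscent of the Motzkin--Taussky theorem on Hermitian pencils with linear eigenvalues \cite{MT}.

\begin{lemma}[Rigidity]\label{lem:rigid}
If $g\in A\cap\cB\cap U$ and $G(A,g)$ is trivial, then every element of $A$ differs from $g$ by a constant. In particular, $\dim A\leq1$.
\end{lemma}
\begin{proof}
Let $g+w\in A$ with $w\neq0$. The covering is trivial over the cofinite set $\Omega:=\{t\in\C:g+tw\in U\}$. Its sheets are single-valued algebraic functions of $t$, hence rational maps $s_1,\ldots,s_D$. Their values are distinct at every $t\in\Omega$.

Since $g$ and $w$ are real, conjugating the coefficients of $s_i$ gives one of these maps, say $s_{i^*}$. For real $t\in\Omega$, the point $s_i(t)$ is real exactly when $s_i(t)=s_{i^*}(t)$, that is, when $i=i^*$. The strongly convex function $\phi_g$ has one real critical point, so exactly one sheet $s$ has this property. For every real $t\in\Omega$, the point $s(t)$ is thus the only real critical point of the coercive function $\phi_{g+tw}$. It is the global minimizer:
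\begin{equation}\label{eq:global}
\phi_g(s(t))+t\,w(s(t))\leq\phi_g(u)+t\,w(u)\qquad\text{for all }u\in\R^\nu.
\end{equation}
The critical point equation gives $\|s(t)\|^{2k-1}\leq C(1+|t|)(1+\|s(t)\|)^{p-1}$ with $C$ independent of $t$. Since $2k-p\geq2$, we get $\|s(t)\|=\mathcal O(|t|^{1/2})$. A rational map with this growth has no pole at infinity, so $s(t)$ tends to the same point $s_\infty$ as $t\to+\infty$ and as $t\to-\infty$. Divide \eqref{eq:global} by $|t|$ and take both limits. This gives $w(s_\infty)\leq w(u)$ and $w(s_\infty)\geq w(u)$ for all $u$, so $w$ is constant.
\end{proof}

\subsection{The exact measurement count}

\begin{theorem}[No measurement can be spared]\label{thm:core}
Let $p\geq4$, $\nu\geq2$ and $\beta\in(0,1]$. There is $\gamma>0$ with the following property. For every randomized method making at most $M-2$ adaptive linear measurements, there is $g\in\cB$ for which its output $u$ satisfies
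\[
\Pr\bigl[\|\nabla\phi_g(u)\|\leq\gamma\bigr]<\beta.
\]
\end{theorem}
\begin{proof}
Suppose not. For each integer $l\geq1$, some method then reaches accuracy $1/l$ with probability at least $\beta$ for every $g\in\cB$. We may assume that all outputs lie in a fixed closed ball, since $\|\nabla\phi_g(u)\|>1$ for $g\in\cB$ and large $\|u\|$. By Gram--Schmidt orthogonalization and padding, we may also assume that each method uses exactly $M-2$ orthonormal measurement vectors $\lambda_1,\ldots,\lambda_{M-2}$. Complete them to an orthonormal basis $\lambda_1,\ldots,\lambda_M$ by a Borel rule.

Run the $l$th method on a standard Gaussian $g\in E$, and put $a_j:=\langle\lambda_j,g\rangle$, so that $g=\sum_ja_j\lambda_j$. Given the seed and the first $j$ answers, the component of $g$ orthogonal to $\lambda_1,\ldots,\lambda_j$ is standard Gaussian in that subspace. Therefore:
\begin{enumerate}[label=(\alph*)]
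\item for $j\leq M-2$, the variable $a_j$ is standard normal and independent of $(\lambda_1,\ldots,\lambda_j,a_1,\ldots,a_{j-1})$;
\item the pair $(a_{M-1},a_M)$ is standard normal and independent of $(\lambda_1,\ldots,\lambda_M,a_1,\ldots,a_{M-2},u)$.
\end{enumerate}
Moreover, the event $\{g\in\cB,\ \|\nabla\phi_g(u)\|\leq1/l\}$ has probability at least $\beta':=\beta\Pr[g\in\cB]>0$.

The laws of $(\lambda_1,\ldots,\lambda_M,a_1,\ldots,a_M,u)$ form a tight sequence. Pass to a weak limit along a subsequence. Orthonormality, properties (a) and (b), and the Gaussian law of $g=\sum_ja_j\lambda_j$ are preserved. Apply the portmanteau theorem to the closed events $\{g\in\cB,\ \|\nabla\phi_g(u)\|\leq\delta\}$ and let $\delta\downarrow0$. Under the limit law,
\begin{equation}\label{eq:exact}
\Pr\bigl[g\in\cB,\ \nabla\phi_g(u)=0\bigr]\geq\beta'>0.
\end{equation}

We work under this law from now on. Set $A_j:=\{g'\in E:\langle\lambda_i,g'\rangle=a_i\text{ for }i\leq j\}$. Almost surely $g\in U$. By (a), each answer $a_j$ almost surely avoids the finite set that Lemma~\ref{lem:normal} assigns to $(A_{j-1},\lambda_j)$. Hence, almost surely,
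\[
G(A_{M-2},g)\trianglelefteq G(A_{M-3},g)\trianglelefteq\cdots\trianglelefteq G(E,g).
\]
With the other variables fixed, $\nabla\phi_g(u)$ is an affine function of $(a_{M-1},a_M)$. It vanishes either identically or on a null set. By (b), on almost all of the event in \eqref{eq:exact}, the point $u$ is critical for every element of $A_{M-2}$, and hence of its complexification. Then $G(A_{M-2},g)$ fixes $u$, and it is trivial by Lemmas~\ref{lem:transitive} and~\ref{lem:group}. Lemma~\ref{lem:rigid} gives $\dim A_{M-2}\leq1$. This dimension is $2$, a contradiction.
\end{proof}

\section{The hard instances}\label{sec:embed}

The tolerance $\gamma$ in Theorem~\ref{thm:core} may be very small, so we must rescale the variables. Terms of degree at most $p$ can be rescaled without affecting the Lipschitz constant of $\nabla^pf$, but $\|u\|^{2k}$ cannot. We therefore express this term through one additional variable $v$. For $n=\nu+1$, define
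\begin{equation}\label{eq:hard}
F_g(u,v):=g(u)+v^k+\Lambda\bigl(v-\|u\|^2\bigr)^2+\eta\,\psi(u),
\qquad f_g(x):=aF_g(Rx),
\end{equation}
where $\psi(u):=\sum_{i=1}^\nu|u_i|^{p+1}$.

\begin{proposition}[Embedding]\label{prop:embed}
For all $L,\Delta,\eps,\gamma>0$ there are $a,R,\eta,\Lambda>0$ such that the following holds for every $g\in\cB$. The function $f_g$ belongs to $\mathcal C_{p,n}(L,\Delta)$. If $\|\nabla f_g(x)\|\leq\eps$ and $Rx=(u,v)$, then $\|\nabla\phi_g(u)\|\leq\gamma$.
\end{proposition}
\begin{proof}
Choose $B\geq1$ such that $|g(u)|+|\langle\nabla g(u),u\rangle|\leq B\max\{1,\|u\|\}^p$ for all $g\in\cB$ and all $u$. Choose $\rho_0\geq1$ such that $(t^2/2)^k\geq(B+4)t^p$ for $t\geq\rho_0$. For a number $\delta\in(0,1]$ to be fixed at the end, set
\[
a:=\frac{\Delta}{2B\rho_0^p},\qquad R:=\frac{\eps}{a\delta},\qquad
\eta:=\min\Bigl\{\delta,\frac{L}{(p+1)!\,aR^{p+1}}\Bigr\}.
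\]
Choose $\rho_1\geq\rho_0$ such that $\eta\psi(u)\geq(B+4)\|u\|^p$ for $\|u\|\geq\rho_1$, and set
\[
\Lambda:=\max\bigl\{4B\rho_1^p,\ (1+k\rho_1^{2k-2})/\delta\bigr\}.
\]

\emph{Smoothness.} Since $p\geq4$, the first three terms of $F_g$ have degree at most $p$. The tensor $\nabla^p\psi$ is diagonal and $(p+1)!$-Lipschitz. Thus $\nabla^pf_g$ is Lipschitz with constant $(p+1)!\,a\eta R^{p+1}\leq L$.

\emph{Initial gap.} We have $F_g(0,0)\leq B$, and all terms of $F_g$ other than $g$ are nonnegative. If $\|u\|\leq\rho_0$, then $F_g\geq-B\rho_0^p$. Let $\|u\|>\rho_0$. If $v\geq\|u\|^2/2$, then $v^k\geq|g(u)|$. If $\|u\|\geq\rho_1$, then $\eta\psi(u)\geq|g(u)|$. In the remaining case the third term is at least $\Lambda/4\geq|g(u)|$. Hence $F_g\geq-B\rho_0^p$ everywhere, and $f_g(0)-\inf f_g\leq2aB\rho_0^p=\Delta$.

\emph{Stationary points.} Let $\|\nabla f_g(x)\|\leq\eps$. Then $e:=\nabla_uF_g(u,v)$ and $e_0:=\partial_vF_g(u,v)$ have norm at most $\delta$, and
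\begin{align}
e_0&=kv^{k-1}+2\Lambda(v-\|u\|^2),\label{eq:dv}\\
e&=\nabla g(u)+2(kv^{k-1}-e_0)u+\eta\nabla\psi(u).\label{eq:du}
\end{align}
Since $k$ is even, the right side of \eqref{eq:dv} increases in $v$ with slope at least $2\Lambda$. It equals $k\|u\|^{2k-2}$ at $v=\|u\|^2$. Therefore
\begin{equation}\label{eq:close}
\bigl|v-\|u\|^2\bigr|\leq\frac{1+k\|u\|^{2k-2}}{2\Lambda}\leq\frac\delta2\qquad\text{if }\|u\|\leq\rho_1.
\end{equation}
Suppose that $\|u\|\geq\rho_0$. The right side of \eqref{eq:dv} is at most $-2$ at $v=0$, so $v>0$. The inner product of \eqref{eq:du} with $u$ gives
\[
2kv^{k-1}\|u\|^2+(p+1)\eta\psi(u)\leq(B+3)\|u\|^p.
\]
If $\|u\|\geq\rho_1$, the second term on the left already exceeds the right side. Otherwise \eqref{eq:close} gives $v\geq\|u\|^2/2$, and the first term does. Hence $\|u\|<\rho_0$. By \eqref{eq:du},
\[
\nabla\phi_g(u)=e+2e_0u+2k\bigl(\|u\|^{2k-2}-v^{k-1}\bigr)u-\eta\nabla\psi(u).
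\]
By \eqref{eq:close} and $\eta\leq\delta$, this vector has norm at most $C\delta$, where $C$ depends only on $p$ and $\rho_0$. Take $\delta:=\min\{1,\gamma/C\}$.
\end{proof}

\section{Oracle complexity and the leading constant}\label{sec:complexity}

\subsection{Two-sided bounds in every dimension}

\begin{theorem}[Order-$q$ oracle complexity]\label{thm:main}
Let $p\geq4$, $0\leq q<p$, $r=p-q$ and $n\geq3$. For all $L,\Delta,\eps>0$ and $\beta\in(0,1]$,
\begin{equation}\label{eq:main}
\boxed{I_{p,q}(n-1)-1\leq Q_{p,q}\leq I_{p,q}(n)+6(r+1)(r+2)\,n^{r(r+1)/(2p)}K.}
\end{equation}
The upper bound is attained by a deterministic method. In particular,
\begin{equation}\label{eq:main2}
I_{p,p-2}(n)-n-2\leq Q_{p,p-2}\leq I_{p,p-2}(n)+72\,n^{3/p}K.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let $\nu=n-1$, take $\gamma$ from Theorem~\ref{thm:core}, and take the functions $f_g$ from Proposition~\ref{prop:embed}. Suppose that a method with budget $N\leq I_{p,q}(\nu)-2$ succeeds with probability at least $\beta$ on each $f_g$, $g\in\cB$.

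Every set $Y\subset\R^\nu$ of at most $N$ points has $\dim Z_p(Y)\geq2$, since otherwise one more point would complete it to a stencil. Thus the entries of the $q$-jets on $Y$ span a space of at most $M-2$ linear functionals on $E$.

By \eqref{eq:hard}, the answer to a query at $x=(u,v)/R$ is a known affine function of the $q$-jet of $g$ at $u$. We simulate the method by measuring an entry of this jet only when it is not a linear combination of the functionals already measured. Every run then uses at most $M-2$ linear measurements. By Proposition~\ref{prop:embed}, the output yields a point with $\|\nabla\phi_g(u)\|\leq\gamma$ with probability at least $\beta$, for every $g\in\cB$. This contradicts Theorem~\ref{thm:core}.

Finally, \eqref{eq:main2} follows from \eqref{eq:main} and Lemma~\ref{lem:elementary}.
\end{proof}

\begin{remark}[Matrix-free oracles]
The family $f_g$ is affine in $g$. The same simulation therefore applies to any oracle that returns linear functionals of $f$, such as directional derivatives, tensor--vector products or sketches. In the worst case it must return at least $M-1=\binom{n+p-1}{p}-1$ scalars. This is one less than the number of independent entries of a symmetric tensor of order $p$ on $\R^n$. It limits the structured and matrix-free reconstructions proposed as future work in \cite{Kabgani}, unless the function class is restricted.
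\end{remark}

\subsection{The leading constant}

For $d\geq0$, define
\begin{equation}\label{eq:mu}
\mu_{d,r}(c):=\sum_{j=0}^{\lfloor d/r\rfloor}\frac{d!}{j!\,(r!)^j\,(d-rj)!}\,(-c)^j.
\end{equation}
The coefficient of $(-c)^j$ counts the families of $j$ disjoint $r$-subsets of a $d$-set. For $d\geq r$, this polynomial has a smallest positive zero $\kappa_{d,r}$; see Appendix~\ref{app:aux}.

\begin{proposition}[Size of a minimal stencil]\label{prop:stencil}
For fixed $p$ and $q$, we have $I_{p,q}(n)=(\kappa_{p,r}+o(1))\,n^r/r!$ as $n\to\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

This is the value predicted by the conjectures of Fr\"oberg and Iarrobino \cite{Froberg,Iarrobino}. For $q=1$ it follows from the Alexander--Hirschowitz theorem \cite{AH}. Related results in degrees below $2r$ appear in \cite{Nenashev,BDL}, and Hermite zeros arise in another regime of these conjectures in \cite{BL}. We include a proof so that the next result is unconditional.

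\begin{corollary}[Sharp asymptotic complexity]\label{cor:constant}
Fix $p\geq4$ and $0\leq q<p$, and let $n\to\infty$. The positive parameters $L,\Delta,\eps$ and $\beta\leq1$ may depend on $n$, subject to $K=o(n^{r-r(r+1)/(2p)})$. Then $Q_{p,q}=(\kappa_{p,r}+o(1))\,n^r/r!$. In particular, if $K=o(n^{2-3/p})$, then
\[
\boxed{Q_{p,p-2}=(1+o(1))\,\frac{n^2}{2\xi_p^2}.}
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} and Proposition~\ref{prop:stencil}. For $r=2$, \eqref{eq:mu} gives $\mu_{p,2}(c)=c^{p/2}\,\mathrm{He}_p(c^{-1/2})$, so $\kappa_{p,2}=\xi_p^{-2}$.
\end{proof}

\begin{remark}[Comparison with the coordinate stencil]
We have $2\xi_4^2=6+2\sqrt6\approx10.9$ and $2\xi_5^2=10+2\sqrt{10}\approx16.3$, and $2\xi_p^2\sim8p$ for large $p$. These are the factors by which the $n(n+1)$ reconstruction queries of \cite{Kabgani} exceed the optimal total in the regime of Corollary~\ref{cor:constant}. The analysis there uses that reconstruction only through an error bound proportional to $Lh$. Lemma~\ref{lem:rec} with $d=p$ can replace it after rescaling $h$. Counting the scalars in each answer would suggest $n^2/(p(p-1))$ queries. For large $p$ this is too small by a factor of about $p/8$, because jets at different points overlap.
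\end{remark}

\begin{remark}[Scope]
The tolerance $\gamma$ is obtained by compactness, so we have no explicit bound on $R$ and $\Lambda$ in \eqref{eq:hard}. The lower bound does not apply if, for example, a Lipschitz constant for the gradient is also prescribed. The method of Section~\ref{sec:upper} knows $L$ and minimizes its models globally. We do not bound the conditioning constant $C_*$ of a minimal stencil.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

For $p\geq4$, with only the initial gap and the Lipschitz constant of $\nabla^pf$ prescribed, finding a stationary point at fixed accuracy takes asymptotically as many queries as interpolating a polynomial of degree $p$. With an order-$(p-2)$ oracle this number is $(1+o(1))n^2/(2\xi_p^2)$. Adaptivity and randomization do not change the constant.

Two questions are left open by this argument. One is the case $p=3$, where the quartic term in \eqref{eq:hard} can no longer be rescaled freely. The other is an effective version of Theorem~\ref{thm:core}, which would show how large the lower derivatives must be before full reconstruction becomes necessary.

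\appendix

\section{Auxiliary results}\label{app:aux}

We fix $r$ and write $\mu_d$ and $\kappa_d$ for $\mu_{d,r}$ and $\kappa_{d,r}$. Let $m:=n+1$ and $V:=\C^m$. Let $P_\sigma$ permute the factors of a tensor power of $V$, let $\Pi:=\frac1{d!}\sum_\sigma P_\sigma$ on $V^{\otimes d}$, and let $S_d:=\Pi V^{\otimes d}$. For $\ell_1,\ldots,\ell_N\in V$, put
\[
J_d:=\sum_{i=1}^N\Pi\bigl(\ell_i^{\otimes r}\otimes V^{\otimes(d-r)}\bigr)\subset S_d,
\]
with $J_d:=0$ for $d<r$. Let $h_d(N)$ be the least possible codimension of $J_d$ in $S_d$. It is attained on a nonempty Zariski open set that is invariant under rescaling each $\ell_i$. Hence it is attained almost surely by Gaussian vectors, and also by some real vectors $\ell_i=(1,y_i)$.

Write $w\in\cP_p(n)$ as $w(y)=\widehat w[(1,y)]^p$ with $\widehat w$ a symmetric $p$-linear form. The $q$-jet of $w$ vanishes at $y$ exactly when the $q$-linear form $\widehat w[(1,y)]^r$ is zero. Thus $\dim Z_p(\{y_1,\ldots,y_N\})$ is the codimension of $J_p$; this is the duality of \cite{EI}. Consequently,
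\begin{equation}\label{eq:dual}
I_{p,q}(n)=\min\{N:h_p(N)=0\}.
\end{equation}
For $c>0$, set $H_d(c):=h_d(\lfloor cm^r/r!\rfloor)/\dim S_d$.

A \emph{word} is a finite sequence of $r$-subsets of $\{1,\ldots,d\}$. Two words are equivalent if one is obtained from the other by swapping adjacent disjoint sets. Let $\tau_s$ be the number of classes of words of length $s$. The Cartier--Foata identity \cite{CF} states that, as formal power series,
\begin{equation}\label{eq:CF}
\sum_{s\geq0}\tau_sc^s=\frac1{\mu_d(c)}.
\end{equation}
For $d\geq r$ we have $\tau_s\geq1$, so the radius of convergence is finite. By Pringsheim's theorem it is the smallest positive zero $\kappa_d$ of $\mu_d$. For $d<r$ we have $H_d=\mu_d=1$, and we put $\kappa_d:=\infty$. Since $\tau_s$ is nondecreasing in $d$, the radius $\kappa_d$ is nonincreasing in $d$.

The next lemma is modeled on the tightness of Shearer's bound for subspaces \cite{He}. Its proof uses random operators acting on subsets of tensor factors, as in \cite{CC}.

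\begin{lemma}[Second-moment bound]\label{lem:moment}
For fixed $d$ and $0<c<\kappa_d$, we have $\limsup_{m\to\infty}H_d(c)\leq\mu_d(c)$.
\end{lemma}
\begin{proof}
Assume $d\geq r$ and $m$ large. Let $N=\lfloor cm^r/r!\rfloor$, and let the $\ell_i$ be independent standard complex Gaussian vectors. Put $v_0:=e_1\otimes\cdots\otimes e_d$, where $e_1,\ldots,e_m$ is the standard basis, so that $\|\Pi v_0\|^2=1/d!$. The law of $J_d$ is unitarily invariant, and $S_d$ is an irreducible representation of the unitary group. By Schur's lemma, the expected orthogonal projector onto $S_d\cap J_d^\perp$ is $H_d(c)$ times the identity of $S_d$. Hence
\begin{equation}\label{eq:dist}
H_d(c)=d!\,\Ex\operatorname{dist}(\Pi v_0,J_d)^2.
\end{equation}

\emph{Elements of the coset.} On $V^{\otimes r}$, let
\[
Y_i:=\frac1{r!}\Bigl(\sum_\sigma P_\sigma-(\ell_i\ell_i^*)^{\otimes r}\Bigr).
\]
Wick's formula gives $\Ex Y_i=0$. Let $Y_i^T$ denote $Y_i$ acting on the factors of $V^{\otimes d}$ indexed by the $r$-set $T$. Then $\Pi Y_i^Tv-\Pi v\in J_d$ for every $v$. For a word $\omega=(T_1,\ldots,T_s)$, define
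\[
v_\omega:=\frac1{(N)_s}\sum_{i_1,\ldots,i_s\text{ distinct}}Y_{i_s}^{T_s}\cdots Y_{i_1}^{T_1}v_0,
\qquad (N)_s:=N(N-1)\cdots(N-s+1).
\]
Thus $\Pi v_\omega\in\Pi v_0+J_d$.

\emph{Inner products.} Attach to $\omega$ an acyclic directed multigraph $\Gamma_\omega$ with sources $1,\ldots,d$, gates $1,\ldots,s$ and one sink. For each $j\leq d$, draw a path labeled $j$ from source $j$, through the gates $t$ with $j\in T_t$ in increasing order, to the sink. Let $\iota(\omega,\omega')$ count the isomorphisms $\Gamma_\omega\to\Gamma_{\omega'}$ that fix the sources and the sink. They act on vertices and edges and need not preserve labels. We claim that
\begin{equation}\label{eq:wick}
\lim_{m\to\infty}d!\,\Ex\langle\Pi v_\omega,\Pi v_{\omega'}\rangle=(r!\,c)^{-s}\,\iota(\omega,\omega').
\end{equation}
Expand $d!\,\Pi=\sum_\sigma P_\sigma$. The $Y_i$ are independent and centered, so a term has zero mean unless both sides use the same set of indices $i_t$. The words must then have equal length. The indices match the gates of the two graphs, and each matching arises $(N)_s$ times.

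In coordinates, every edge carries an index in $\{1,\ldots,m\}$. The edge leaving source $j$ carries $j$, and the indices of the other $2rs$ edges are summed. The permutation $\sigma$ pairs the edge ends at the two sinks. By Wick's formula, the covariance at two matched gates is $(r!)^{-2}$ times a sum over pairings of the $4r$ edge ends there. A pair consists of an incoming and an outgoing end at one gate, or of two incoming or two outgoing ends at different gates. Centering removes exactly the pairings that have no pair joining the two gates. Paired ends must carry equal indices.

Each choice of pairings groups the edges into paths, which end at sources, and cycles. It contributes $m^{\#\text{cycles}}$ if every path joins sources with the same number, and zero otherwise. A cycle inside one graph would be a directed cycle, so every cycle contains an edge of each graph. There are therefore at most $rs$ cycles. Equality means that each summed edge of $\Gamma_\omega$ is paired at both ends with a single edge of $\Gamma_{\omega'}$. The source edges are then paired with each other. Thus the choices that contribute $m^{rs}$ correspond exactly to the isomorphisms counted by $\iota(\omega,\omega')$. The number of choices does not depend on $m$, and $m^{rs}/((N)_s(r!)^{2s})\to(r!\,c)^{-s}$. This proves \eqref{eq:wick}.

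\emph{Averaging.} Let $\mathcal W$ contain one word from each class of length at most $s_0$. For $\omega$ of length $s$,
\begin{equation}\label{eq:iso}
\sum_{\omega'\in\mathcal W}\iota(\omega,\omega')\leq(r!)^s.
\end{equation}
Indeed, an isomorphism pulls the labels of $\Gamma_{\omega'}$ back to $\Gamma_\omega$. Such a labeling is determined by a bijection from incoming to outgoing edges at each gate, so there are at most $(r!)^s$ of them. Two isomorphisms with the same labeling differ by a label-preserving isomorphism $\Gamma_{\omega'}\to\Gamma_{\omega''}$. This map preserves the set at each gate and the order of any two intersecting sets. Hence $\omega'$ and $\omega''$ are equivalent, and so equal. The map then fixes every labeled path and is the identity. This proves \eqref{eq:iso}.

Let $z:=\sum_{\omega\in\mathcal W}c^{|\omega|}$. The vector $z^{-1}\sum_{\omega\in\mathcal W}c^{|\omega|}\Pi v_\omega$ lies in $\Pi v_0+J_d$. By \eqref{eq:dist}--\eqref{eq:iso},
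\[
\limsup_{m\to\infty}H_d(c)\leq z^{-2}\sum_{\omega\in\mathcal W}c^{2|\omega|}(r!\,c)^{-|\omega|}(r!)^{|\omega|}=\frac1z.
\]
Let $s_0\to\infty$ and use \eqref{eq:CF}.
\end{proof}

\begin{lemma}[Completion of a stencil]\label{lem:complete}
For every $N$, we have $I_{p,q}(n)\leq N+1+\frac{p\,q!}{r}\,h_p(N)^{r/p}$.
\end{lemma}
\begin{proof}
Let $Z\subset\cP_p(n)$ have dimension $h\geq1$. Let $\varrho_i$ be the rank of the $i$-jet map on $Z$ at a general point, so that $\varrho_p=h$. We claim that $\varrho_q\geq h^{q/p}/q!$. This is clear for $q=0$, so let $q\geq1$.

Let $W$ be the vector formed by a basis of $Z$. Order multi-indices by degree and then lexicographically. Call $\alpha$ \emph{new} if $\partial^\alpha W$ is not a combination of earlier derivatives with rational functions as coefficients. There are $\varrho_i$ new indices of degree at most $i$. Differentiating such a relation shows that if $\alpha$ is not new, then no coordinatewise larger index is new.

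Let $\mathcal X_i\subset\{0,\ldots,n\}^i$ consist of the tuples whose nonzero entries, counted with multiplicity, form a new index. Then $\varrho_i\leq|\mathcal X_i|\leq i!\,\varrho_i$, and each projection $\pi_T\mathcal X_p$ onto a set $T$ of $q$ coordinates lies in $\mathcal X_q$. The Loomis--Whitney inequality \cite{LW}, in the form $|\mathcal X_p|^{\binom{p-1}{q-1}}\leq\prod_{|T|=q}|\pi_T\mathcal X_p|$, gives $|\mathcal X_p|^{q/p}\leq|\mathcal X_q|$. The claim follows.

Start with $N$ points for which $\dim Z_p(Y)=h_p(N)$. While the dimension $h$ is positive, one more general point lowers it by at least $h^{q/p}/q!$. By concavity, this lowers $h^{r/p}$ by at least $r/(p\,q!)$, which gives the bound.
\end{proof}

\section{Proof of Proposition~\ref{prop:stencil}}\label{app:proof}

Fix $0<c<\kappa_p$. Since $\dim S_p\sim m^p/p!$, Lemmas~\ref{lem:moment} and~\ref{lem:complete} give
\[
\limsup_{n\to\infty}\frac{r!\,I_{p,q}(n)}{n^r}\leq c+C_p\,\mu_p(c)^{r/p},
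\]
where $C_p$ depends only on $p$. Letting $c\uparrow\kappa_p$ proves the upper bound.

For the lower bound, take general $\ell_1,\ldots,\ell_{N+1}$ and form $J_{p-r}$ and $J_p$ from the first $N$ of them. Symmetrized multiplication by $\ell_{N+1}^{\otimes r}$ induces a map $S_{p-r}/J_{p-r}\to S_p/J_p$ whose cokernel has dimension $h_p(N+1)$. Hence $h_p(N)-h_p(N+1)\leq h_{p-r}(N)$. Summing over $N$ yields
\[
H_p(c)\geq1-\frac{m^r\dim S_{p-r}}{r!\,\dim S_p}\int_0^cH_{p-r}(t)\,dt.
\]
The factor before the integral tends to $\binom pr$, and \eqref{eq:mu} gives $\mu_p'=-\binom pr\mu_{p-r}$. Since $c<\kappa_p\leq\kappa_{p-r}$ and $0\leq H_{p-r}\leq1$, Lemma~\ref{lem:moment} and the reverse Fatou lemma imply
\[
\liminf_{m\to\infty}H_p(c)\geq1-\binom pr\int_0^c\mu_{p-r}(t)\,dt=\mu_p(c)>0.
\]
By \eqref{eq:dual}, $I_{p,q}(n)>\lfloor cm^r/r!\rfloor$ for large $n$. Letting $c\uparrow\kappa_p$ completes the proof. \qed

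\end{document}
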